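# The Optimal Network Width for Max-Norm Regularized Neural Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much wider a network must be for temporal difference (TD) learning to find a value function than for the network to represent it. For max-norm regularized Neural TD learning with a two-layer ReLU network, the best known width bound for target error $\epsilon$ is $\widetilde O(\epsilon^{-2})$. We show that width $\widetilde O(\epsilon^{-2+2/d})$ suffices if the states have a bounded density and the input dimension is $d\ge3$. Up to logarithmic factors, no narrower two-layer ReLU network can represent the same class of value functions. For $d=2$, in contrast, the exponent $2$ is optimal. The upper bound follows from an oracle inequality in which the nonlinearity of a network of width $m$ costs only $\widetilde O(m^{-3/4})$, although its linearization error is of order $m^{-1/2}$.

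## I. Introduction

TD learning with linear function approximation converges on-policy, but nonlinear approximation can make it diverge [2]. Finite-time guarantees for neural networks therefore usually take the network so wide that it is close to its linearization at initialization. Cayci, Satpathi, He and Srikant [1] obtained the sharpest such guarantee for ReLU networks. Their algorithm, max-norm regularized Neural TD learning (MN-NTD), keeps every neuron within distance $R/\sqrt m$ of its initial position. It reaches error $\epsilon$ with width $\widetilde O(\epsilon^{-2})$ on a rich class of value functions.

It is natural to ask how much of this width is overparameterization, meaning width that is needed for training but not for representation. Linearization cannot answer the question. On the max-norm ball, the network can differ from its linearization by order $m^{-1/2}$, which exceeds $\epsilon$ as soon as $m\ll\epsilon^{-2}$. Nor can one rely on a decreasing loss, because TD learning is not a gradient method. We show that, for states with a bounded density and $d\ge 3$, the overparameterization is at most polylogarithmic.

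### A. Main Contributions

- **An oracle inequality below the linearization error:** MN-NTD competes with every network in a smaller max-norm ball, up to a constant factor and an additive error $\widetilde O(m^{-3/4})$. This requires no realizability, reversibility or eigenvalue assumption.
- **The optimal width:** On the function class of [1], MN-NTD needs width $\widetilde\Theta(\epsilon^{-2+2/d})$ for $d\ge3$ and $\widetilde\Theta(\epsilon^{-2})$ for $d=2$. For $d\ge 3$, the lower bound holds for all two-layer ReLU networks, however they are trained.
- **Fewer samples with replay:** If transitions are reused, $\widetilde O(\epsilon^{-4+2/d})$ of them suffice at the optimal width.
- **Proof technique:** We use a Lyapunov drift argument whose point of attraction moves with the iterate, so as to cancel the linearization error. The cost of this motion is bounded by the quadratic variation of the iterates, which is in turn bounded by the cumulative error.

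### B. Comparison with Previous Results

| Result | States | Width | Samples | Regularization |
|---|---|---|---|---|
| Cai et al. [3] | general | $O(\epsilon^{-8})$ | $O(\epsilon^{-4})$ | $\ell_2$-projection |
| Cayci et al. [1] | general | $\widetilde O(\epsilon^{-6})$ | $O(\epsilon^{-6})$ | early stopping |
| Cayci et al. [1] | general | $\widetilde O(\epsilon^{-2})$ | $O(\epsilon^{-4})$ | max-norm |
| Theorem 2 | density, $d\ge3$ | $\widetilde O(\epsilon^{-2+2/d})$ | $O(\epsilon^{-4})$ | max-norm |
| Corollary 1 (replay) | density, $d\ge3$ | $\widetilde O(\epsilon^{-2+2/d})$ | $\widetilde O(\epsilon^{-4+2/d})$ | max-norm |
| Theorem 3(a) | density | $\widetilde\Omega(\epsilon^{-2+2/d})$ | any | any |
| Theorem 3(b) | density, $d=2$ | $\Omega(\epsilon^{-2})$ | any | max-norm |

*Table I. Requirements for error $\epsilon$. The first row is as reported in [1] and carries an additional approximation error.*

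Later analyses treat deep networks and improve the sample complexity under further assumptions [4], [5]. To our knowledge, no earlier bound for Neural TD learning on an infinite state space has a width term that decays faster than $m^{-1/2}$. The results of [6], [7] on convergence to the true value function need a nonsingular tangent kernel, and hence finitely many states. In regression, the bound of [8] also contains a term of order $m^{-1/2}$, and the rates in [9] are slower than the best approximation rates.

Approximation at rates faster than $m^{-1/2}$ goes back to Makovoz [10]; see also [11], [12]. Liu, Mao and Xu [13] obtain such rates with frozen random hidden weights. Our approximation step and Theorem 3(a) adapt this theory to the class of [1]. The main new point is that the nonlinear TD iteration attains the approximation rate.

Our starting point is the drift argument of [1], which builds on [14]. We also borrow quadrature at scattered points on the sphere [15], the subdivision argument behind Young's integral [16], and the use of a past iterate as a comparator [17].

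### C. Notation

We write $|\cdot|$ for the Euclidean norm and $\hat x=x/|x|$. The uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^d$ is $\mu$, and $\|\cdot\|_2,\|\cdot\|_\infty$ are the norms of $L^2(\mu),L^\infty(\mu)$. For arrays $u,y\in(\mathbb R^d)^m$, let
$$\langle u,y\rangle=\frac1m\sum_iu_i^\top y_i,\quad \|u\|^2=\langle u,u\rangle,\quad \|u\|_{\max}=\max_i|u_i|,\quad \|u\|_{\rm av}=\frac1m\sum_i|u_i|.$$
The positive constants $C,c$ may change from line to line. They depend only on the fixed parameters $d,b,\gamma,\kappa,\nu,R,R_0$ introduced below.

## II. System Model

Consider a Markov reward process with transition kernel $P$, stationary distribution $\pi$, rewards $r(x)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Its value function $V$ is the fixed point of $\mathcal Tf=r+\gamma Pf$. Errors are measured in the norm $\|\cdot\|_\pi$ of $L^2(\pi)$.

As in [1], a state is a vector $x=(\tilde x,b)\in\mathbb R^d$ with $|x|\le1$, whose last coordinate $b\in(0,1)$ is a constant that supplies the bias.

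**Assumption 1.** Under $\pi$, the vector $\tilde x\in\mathbb R^{d-1}$ has a Lebesgue density bounded by $\kappa$.

The map $\tilde x\mapsto\hat x$ has Jacobian $b/|x|^d\geq b$. Hence $\hat x$ has a bounded density with respect to $\mu$, and this is the only consequence of Assumption 1 that we use.

### A. Network Architecture and Function Class

The network is
$$Q(x;W)=\frac1{\sqrt m}\sum_{i=1}^ma_i\sigma(W_i^\top x),\qquad \sigma(z)=\max\{z,0\},$$
with $m$ even. For $i\le m/2$, the initial weights $w_i\sim\mathcal N(0,I_d)$ and uniform signs $a_i$ are independent. The other half is given by $w_{i+m/2}=w_i$ and $a_{i+m/2}=-a_i$. Only $W$ is trained.

We use the coordinates $W_i=w_i+a_iu_i/\sqrt m$ and write $F(u)=Q(\cdot;W)$, so that $F(0)=0$. The Jacobian of $F$ is
$$[J(u)y](x)=\frac1m\sum_i\mathbb 1\{W_i^\top x\ge0\}\,y_i^\top x .$$

The function class of [1] is
$$\mathcal F(\nu)=\Big\{x\mapsto\mathbb E\big[v(w)^\top x\,\mathbb 1\{w^\top x\ge0\}\big]:\ \sup_w|v(w)|\le\nu\Big\},\qquad w\sim\mathcal N(0,I_d).$$

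## III. The Max-Norm Regularized Neural TD Algorithm

Let $\mathcal U=\{u:\|u\|_{\max}\le R\}$, $u^0=0$ and $Q_t=F(u^t)$. At step $t$, MN-NTD receives an independent transition $x_t\sim\pi$, $x_t'\sim P(x_t,\cdot)$ and computes
$$\Delta_t=r(x_t)+\gamma Q_t(x_t')-Q_t(x_t),\qquad g_i^t=\Delta_t\,\mathbb 1\{W_i(t)^\top x_t\ge0\}\,x_t,$$
$$u^{t+1}=\Pi_{\mathcal U}(u^t+\alpha g^t).$$
Here $\alpha>0$ is the step-size, and the projection acts on each neuron separately. This is the iteration of [1] in our coordinates. Since $|F(u)|\le R$ on $\mathcal U$, we have $\|g^t\|\le1+2R$.

We measure the error of a uniformly chosen iterate:
$$\mathrm{Err}_T^2=\frac1T\sum_{t<T}\mathbb E\|Q_t-V\|_\pi^2 .$$
The expectation is over the initialization and the samples. In [1], a bound for the iterates is then transferred to the network with averaged weights. That step costs order $m^{-1/2}$, and our bounds do not cover it.

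## IV. Main Results

Throughout, $L=\log(4mT)$ and $\tilde m=m/L^4$.

### A. Performance of MN-NTD

For $R_0<R$, let $\mathcal C(R_0)$ consist of all networks $F(y)$ and all linearized networks $J(0)y$ with $\|y\|_{\max}\le R_0$.

**Theorem 1.** *Let $d\ge3$ and $0\le R_0<R$. Under Assumption 1, for every $m$, $T$ and $\alpha>0$,*
$$\mathrm{Err}_T^2\le C\Big(\mathbb E\inf_{f\in\mathcal C(R_0)}\|f-V\|_\pi^2+\frac1{\alpha T}+\alpha+\tilde m^{-3/2}\Big).$$

**Theorem 2.** *Let $d\ge3$, $V\in\mathcal F(\nu)$ and $R>\nu$. Under Assumption 1,*
$$\mathrm{Err}_T^2\le C\Big(\frac1{\alpha T}+\alpha+\tilde m^{-d/(d-1)}\Big).$$
*In particular, $\mathrm{Err}_T\le\epsilon$ for suitable $\alpha\asymp\epsilon^2$, $T\asymp\epsilon^{-4}$ and $m\asymp\epsilon^{-2+2/d}\log^4(1/\epsilon)$.*

**Corollary 1.** *Suppose that each update instead uses a uniformly chosen element of a fixed set of $n\ge2$ independent transitions. Then Theorems 1 and 2 hold with the additional term $Cm\log(n)/n$. In the setting of Theorem 2, $n=\widetilde O(\epsilon^{-4+2/d})$ transitions therefore suffice.*

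This sample size corresponds to squared error $\widetilde O(n^{-d/(2d-1)})$, the classical regression rate for smoothness $d/2$ in $d-1$ variables [18].

### B. Lower Bounds on the Width

**Theorem 3.** *Let $d\ge2$ and $\nu>0$. Fix any chain for which the density of $\tilde x$ is bounded away from zero on some ball. The constants below may depend on this ball and this bound. For every sufficiently large $m$, the following statements hold.*

*(a) There is a reward function with values in $[0,1]$ such that $V\in\mathcal F(\nu)$ and every two-layer ReLU network $Q$ of width $m$, with arbitrary weights in both layers, satisfies*
$$\|Q-V\|_\pi\ge c\,m^{-d/(2(d-1))}(\log m)^{-5/2}.$$

*(b) If $d=2$, there is a reward function with values in $[0,1]$ such that $V\in\mathcal F(\nu)$ and, with probability at least $1/2$,*
$$\inf_{\|u\|_{\max}\le\sqrt m}\|F(u)-V\|_\pi\ge c\,m^{-1/2}.$$

### C. Remarks

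*The linearization error is not negligible:* Let $\mathbf e_d$ be the last coordinate vector. Take $u_i=R\mathbf e_d$ when $a_i=1$, and $u_i=0$ otherwise. Every neuron then contributes a nonnegative amount to $F(u)-J(0)u$, and the sum has mean of order $m^{-1/2}$ at every state. The error in Theorem 2 is polynomially smaller.

*The role of the dimension:* The optimal exponents for $d=2,3,4,5$ are $2,\frac43,\frac32,\frac85$. The max-norm constraint lets a typical neuron turn by an angle of order $m^{-1/2}$, while neighboring neurons are about $m^{-1/(d-1)}$ apart. Our proof cancels each neuron's linearization error by small adjustments of its neighbors. This requires the first scale not to exceed the second, which means $d\ge3$.

*The density assumption:* The example in Theorem 3(b) can be placed on a line segment in any dimension. Thus the width bound of [1], which allows every $\pi$, is optimal in that generality. Our results concern fixed $d$, and we do not track the dependence of the constants on $d$.

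## V. Analysis of MN-NTD

This section proves Theorem 1. Let $\theta\in(0,1]$ be a small constant, to be fixed in Step 3. Until then, constants do not depend on $\theta$ unless written $C_\theta$.

Let $k$ be the largest power of two with $k\le\theta\tilde m^{1/(d-1)}$. We may assume $k\ge1$. Otherwise $\tilde m\le C_\theta$, and the upper bounds are trivial because $|Q_t-V|\le C$. Since $d\ge3$,
$$\rho:=\frac k{\sqrt m}\le\frac\theta{L^2},\qquad \frac{k^{d-1}L}m\le\theta^2. \tag{1}$$

**Proof outline:**

1. We prove a drift bound toward a point $y+\zeta(u^t)$ that moves with the iterate. The motion leaves a path integral in the bound.
2. We bound this integral by a dyadic quadratic variation of the iterates. We control that variation by the same drift bound, with past iterates as targets.
3. We absorb the remaining terms into the negative drift.

### A. Step 1: Drift Bound with a Moving Point of Attraction

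The following proposition, proved in Appendix A, contains everything we need about the ReLU network.

**Proposition 1.** *If $\theta$ is small enough, there exist*

- *an event $E_1$ of the initialization with $\mathbb P(E_1)\ge1-m^{-2}$,*
- *a number $\eta\le C\theta/L$, and*
- *a function $\beta\geq 0$ of the initialization with $\mathbb E\beta^2\le C_\theta\tilde m^{-3/2}$,*

*such that the following holds on $E_1$. For each $y\in\mathcal U$ and $f\in\{F(y),J(0)y\}$, there is a map $\zeta:\mathcal U\to(\mathbb R^d)^m$, depending continuously on $y$, that satisfies*
$$\|\zeta(u)\|_{\max}\le\eta,\qquad\|\zeta(u)-\zeta(u')\|\le\eta\|u-u'\|, \tag{2}$$
$$\big\|J(u)\big(u-y-\zeta(u)\big)-\big(F(u)-f\big)\big\|_\pi\le\beta \tag{3}$$
*for all $u,u'\in\mathcal U$. If $f=F(y)$, then $\zeta(y)=0$.*

Until the end of Step 3, we condition on an initialization in $E_1$. Write
$$u^{t+1}=u^t+\alpha g^t-h^t,\qquad e_t^2=\mathbb E\|Q_t-V\|_\pi^2,$$
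so that $h^t$ is the correction made by the projection.

**Lemma 1 (Drift bound).** *Let $0\le s<s'\le T$. Let $y$ be determined by the samples before step $s$, with $\|y\|_{\max}\le R'\le R$. Let $f$ and $\zeta$ be as in Proposition 1. Then, with all sums over $s\le t<s'$,*
$$\begin{aligned}&\tfrac12\mathbb E\|u^{s'}-y\|^2+\tfrac{1-\gamma}2\,\alpha\sum e_t^2+(R-R'-\eta)\sum\mathbb E\|h^t\|_{\rm av}\\ &\quad\le\tfrac12\mathbb E\|u^s-y\|^2+C\alpha(s'-s)\big(\mathbb E\|f-V\|_\pi^2+\beta^2+\alpha\big)+\mathbb E\sum\langle u^{t+1}-u^t,\zeta(u^t)\rangle.\end{aligned}$$

*Proof.* If $h_i^t\ne0$, then $|u_i^{t+1}|=R$ and $h_i^t$ is a positive multiple of $u_i^{t+1}$. Hence $\langle h^t,u^{t+1}-y\rangle\ge(R-R')\|h^t\|_{\rm av}$, and
$$\begin{aligned}\tfrac12\|u^{t+1}-y\|^2-\tfrac12\|u^t-y\|^2&=\langle\alpha g^t-h^t,u^{t+1}-y\rangle-\tfrac12\|u^{t+1}-u^t\|^2\\&\le\alpha\langle g^t,u^t-y\rangle+\tfrac12\alpha^2\|g^t\|^2-(R-R')\|h^t\|_{\rm av}.\end{aligned}$$
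Put $z^t=u^t-y-\zeta(u^t)$. Since $\alpha g^t=u^{t+1}-u^t+h^t$, the first bound in (2) gives
$$\alpha\langle g^t,u^t-y\rangle\le\alpha\langle g^t,z^t\rangle+\langle u^{t+1}-u^t,\zeta(u^t)\rangle+\eta\|h^t\|_{\rm av}.$$

Let $\mathbb E_t$ denote expectation given the past. We have $\mathcal TQ_t-Q_t=-(I-\gamma P)(Q_t-V)$, and $P$ has norm at most one on $L^2(\pi)$. By (3), the function $J(u^t)z^t$ is within $\|f-V\|_\pi+\beta$ of $Q_t-V$. Therefore
$$\begin{aligned}\mathbb E_t\langle g^t,z^t\rangle&=\langle\mathcal TQ_t-Q_t,\,J(u^t)z^t\rangle_\pi\\&\le-(1-\gamma)\|Q_t-V\|_\pi^2+2\|Q_t-V\|_\pi\big(\|f-V\|_\pi+\beta\big)\\&\le-\tfrac{1-\gamma}2\|Q_t-V\|_\pi^2+C\big(\|f-V\|_\pi^2+\beta^2\big).\end{aligned}\tag{4}$$
Combine these inequalities, take expectations and sum over $t$. ∎

### B. Step 2: Quadratic Variation of the Iterates

Set $u^t=u^0$ for $t<0$ and $u^t=u^T$ for $t>T$. Let $T'$ be the least power of two with $T'\ge T$. Let $\tau$ be uniform on $\{0,\dots,T'-1\}$ and independent of everything else.

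Repeatedly bisect $I_*=[-\tau,2T'-\tau]$ down to intervals of length one. Let $\mathcal D$ be the family of proper subintervals so obtained. It has at most $CL$ levels. For $I=[s,s']$, put $\Gamma(I)=\|u^{s'}-u^s\|^2$.

**Claim 1.** *If $\zeta$ is $\eta$-Lipschitz and $I=[s,s']\in\mathcal D\cup\{I_*\}$, then*
$$Y(I):=\sum_{s\le t<s'}\langle u^{t+1}-u^t,\zeta(u^t)-\zeta(u^s)\rangle\le\frac\eta2\sum_{I'\in\mathcal D,\ I'\subsetneq I}\Gamma(I').$$

*Proof.* We have $Y=0$ on intervals of length one. If $I$ has halves $I^-=[s,s'']$ and $I^+=[s'',s']$, then
$$Y(I)=Y(I^-)+Y(I^+)+\langle u^{s'}-u^{s''},\zeta(u^{s''})-\zeta(u^s)\rangle .$$
The last term is at most $\frac\eta2(\Gamma(I^-)+\Gamma(I^+))$. The claim follows by induction. ∎

Define
$$\mathcal E=\alpha\sum_{t<T}e_t^2,\qquad\mathcal H=\sum_{t<T}\mathbb E\|h^t\|_{\rm av},\qquad\mathcal V=\mathbb E\sum_{I\in\mathcal D}\Gamma(I),$$
where the first two sums start at $t=0$. All three quantities are finite.

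**Lemma 2.** *If $\theta$ is small enough, then*
$$\eta\mathcal V\le C\theta\big(1+\mathcal E+\mathcal H+\alpha T(\beta^2+\alpha)\big).$$

*Proof.* Fix $\tau$, and let $I=[s,s']\in\mathcal D$ lie in $[0,T]$. Apply Lemma 1 with $y=u^s$, $f=Q_s$ and $R'=R$. Here $\zeta(u^s)=0$, so the last sum in Lemma 1 equals $Y(I)$. By Claim 1,
$$\mathbb E\Gamma(I)\le C\alpha|I|(e_s^2+\beta^2+\alpha)+2\eta\sum_{s\le t<s'}\mathbb E\|h^t\|_{\rm av}+\eta\sum_{I'\in\mathcal D,\ I'\subsetneq I}\mathbb E\Gamma(I').$$

At each level, at most two intervals have $0$ or $T$ in their interior, and each of these has $\Gamma\le4R^2$. All other intervals not contained in $[0,T]$ have $\Gamma=0$.

Now sum over $\mathcal D$ and average over $\tau$. A given $s\in\{0,\dots,T-1\}$ is the left endpoint of an interval of length $2^a$ with probability $2^{-a}$, which cancels the factor $|I|$. Each interval lies in at most $CL$ others. Hence
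$$\mathcal V\le CL\big(1+\mathcal E+\alpha T(\beta^2+\alpha)+\eta\mathcal H+\eta\mathcal V\big).$$
Since $\eta L\le C\theta$, the last term can be absorbed on the left when $\theta$ is small. Multiplying by $\eta$ finishes the proof. ∎

### C. Step 3: Error Bound

Let $f\in\mathcal C(R_0)$, with parameter $y$. Apply Lemma 1 with $s=0$, $s'=T$ and $R'=R_0$. Its last sum equals $\langle u^T,\zeta(0)\rangle+Y(I_*)$. By Claim 1, the expectation of this sum is at most $\eta R+\eta\mathcal V/2$. Lemma 2 then gives
$$\tfrac{1-\gamma}2\mathcal E+(R-R_0-\eta)\mathcal H\le C+C\alpha T\big(\|f-V\|_\pi^2+\beta^2+\alpha\big)+C\theta(\mathcal E+\mathcal H).$$
Fix $\theta$ so small that $C\theta\le(1-\gamma)/4$ and $\eta+C\theta\le R-R_0$. Dividing by $\alpha T$, we obtain
$$\frac1T\sum_{t<T}e_t^2\le C\Big(\|f-V\|_\pi^2+\frac1{\alpha T}+\alpha+\beta^2\Big).$$
Take the infimum over $f$ and average over the initialization. The complement of $E_1$ contributes at most $Cm^{-2}$. This proves Theorem 1. ∎

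## VI. Conclusion

For states with a bounded density and $d\ge3$, max-norm regularized Neural TD learning succeeds, up to logarithmic factors, at the smallest width at which the function class can be represented. The linearization error does not limit its accuracy, because neighboring neurons can cancel that error and the iterates move slowly when the value error is small. It remains open whether the network with averaged weights attains the same rate, and whether the term $\tilde m^{-3/2}$ in Theorem 1 is optimal.

## Appendix A. Proof of Proposition 1

We represent the linearization error by a vector measure on the sphere of neuron directions. Its high frequencies have little effect on the network output. Its low frequencies are reproduced by a quadrature rule, whose coefficients define $\zeta$.

### A. Harmonic Analysis on the Sphere

We use two standard facts.

**(H1)** [11, Appendix D] The operator $Hp(x)=\int\mathbb 1\{\omega^\top x\ge0\}p(\omega)\,d\mu(\omega)$ multiplies spherical harmonics of degree $l$ by a number $\lambda_l$. Here $\lambda_0=1/2$, $\lambda_l=0$ for even $l>0$, and $|\lambda_l|\asymp l^{-d/2}$ for odd $l$.

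**(H2)** [19, Section 2.6] Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $K_j$ multiply harmonics of degree $l$ by $\chi(l/j)$. Its kernel satisfies $|K_j|\le C\Phi_j$ and $|\nabla K_j|\le Cj\Phi_j$, where
$$\Phi_j(\omega,\omega')=j^{d-1}(1+j|\omega-\omega'|)^{-d}.$$

The function $\Phi_j$ has bounded integral in each argument. It changes by at most a constant factor when an argument moves by $O(1/j)$. The triangle inequality also gives
$$\Phi_j(\omega,z)\Phi_j(z,\omega')\le j^{d-1}\Phi_j(\omega,\omega'),\qquad\int\Phi_j(\omega,z)\Phi_j(z,\omega')\,d\mu(z)\le C\Phi_j(\omega,\omega'). \tag{5}$$

For a finite $\mathbb R^d$-valued measure $\xi$ on $\mathbb S$, put
$$\mathcal J\xi(x)=\int\mathbb 1\{\omega^\top x\ge0\}\,x^\top\xi(d\omega).$$
We identify a function $p$ with the measure $p\,d\mu$. Since $|\mathcal J\xi(x)|\le|H\xi(\hat x)|$, Assumption 1 gives $\|\mathcal J\xi\|_\pi\le C\|H\xi\|_2$.

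In Appendices A and B, $j$ ranges over powers of two. The operator $D_j=K_j-K_{j/2}$ involves only degrees in $(j/2,2j)$, and its kernel obeys the bounds in (H2). Each degree belongs to at most two such bands. For powers of two $k_i\ge1$, we have $I-K_{k_i}=\sum_{j>k_i}D_j$. Thus (H1) and Parseval's identity yield, for any finitely many measures $\xi_i$,
$$\Big\|\mathcal J\sum_i(I-K_{k_i})\xi_i\Big\|_\pi^2\le C\sum_jj^{-d}\Big\|\sum_{i:\,k_i<j}D_j\xi_i\Big\|_2^2. \tag{6}$$

### B. The Initialization Event

For $|z|\le R$, let $\omega_i(z)$ be the direction of $w_i+a_iz/\sqrt m$, and write $\omega_i=\omega_i(0)$. Neurons whose direction is undefined are omitted from sums over directions. Put $M_j=1+j^{d-1}L/m$ and $q=\mathbb P(|w_1|\ge1)$, and define
$$B(\omega,\omega')=\frac1{qm}\sum_{i:\,|w_i|\ge1}K_k(\omega,\omega_i)K_{2k}(\omega_i,\omega')-K_k(\omega,\omega').$$

**Claim 2.** *On an event $E_1$ of probability at least $1-m^{-2}$, for all $u\in\mathcal U$, $j\ge1$ and $\omega,\omega'\in\mathbb S$,*
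$$\frac1m\sum_i\Phi_j(\omega,\omega_i(u_i))\le CM_j,\qquad|B(\omega,\omega')|\le C\theta\,\Phi_k(\omega,\omega'). \tag{7}$$

*Proof.* If $|\omega_i(u_i)-\omega|\le s\le2$, then the distance from $w_i$ to the line $\mathbb R\omega$ is at most $s|w_i|+3R/\sqrt m$. This condition does not involve $u$. Its probability is at most $C(s^{d-1}+m^{-(d-1)/2})\le C(s^{d-1}+1/m)$.

Apply Chernoff's bound to the $m/2$ independent weights. Take a union bound over a $1/m$-net of centers and over dyadic radii between $1/m$ and $2$. With probability at least $1-m^{-2}/2$, every cap of every radius $s$ then contains at most $C(ms^{d-1}+L)$ of the points $\omega_i(u_i)$, for every $u$. Summing over annuli of radii $2^a/j$ proves the first bound.

The norm and direction of a Gaussian vector are independent, and $K_kK_{2k}=K_k$. Hence $\mathbb EB(\omega,\omega')=0$. By (5), each summand is at most $Ck^{d-1}\Phi_k(\omega,\omega')$ in absolute value and has second moment at most $Ck^{d-1}\Phi_k(\omega,\omega')^2$. Bernstein's inequality and (1) give the second bound on any fixed net of size polynomial in $m$, with probability at least $1-m^{-2}/2$. The bound extends to all points, because $B$ is $m^C$-Lipschitz and $\theta\Phi_k\ge c\theta/k\ge c/\sqrt m$. ∎

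From now on we work on $E_1$. By (7) and the Cauchy–Schwarz inequality, for any numbers $c_i\ge0$,
$$\Big\|\frac1m\sum_ic_i\Phi_j(\cdot,\omega_i(u_i))\Big\|_2^2\le\frac{CM_j}m\sum_ic_i^2. \tag{8}$$
Also, (1) gives
$$M_j\le2\ \text{ for } j\le k,\qquad\sum_{j>k}j^{-d}M_j\le Ck^{-d}. \tag{9}$$

Call neuron $i$ *regular* if $|w_i|\ge1/k$. Take $\theta$ so small that $R\rho\le1/2$. For a regular neuron, the map $z\mapsto\omega_i(z)$ is Lipschitz with constant $\ell_i=2/(\sqrt m|w_i|)$.

Let $k_i$ be the largest power of two not exceeding $k\min\{1,|w_i|\}$. Then $k_i\geq 1$ and $k_i\ell_i\le2\rho$. In particular, $\omega_i(z)$ stays within $1/k_i$ of $\omega_i$. By (H2),
$$|K_{k_i}(\cdot,\omega_i(z))-K_{k_i}(\cdot,\omega_i(z'))|\le C\rho\,|z-z'|\,\Phi_{k_i}(\cdot,\omega_i). \tag{10}$$

### C. Quadrature at the Moving Neurons

Let $\mathcal P$ be the space of $\mathbb R^d$-valued spherical polynomials of degree at most $2k$.

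**Lemma 3.** *For small $\theta$, there are linear maps $A_u:\mathcal P\to(\mathbb R^d)^m$, indexed by $u\in\mathcal U$, such that*

1. $\|A_u\phi\|_{\max}\le C\|\phi\|_\infty$,
2. $\|A_u\phi-A_{u'}\phi'\|\le C\|\phi-\phi'\|_2+C\|\phi'\|_\infty\|u-u'\|$,
3. $\|J(u)A_u\phi-\mathcal J\phi\|_\pi\le Ck^{-d/2}\|\phi\|_\infty$.

*Proof.* For $p\in\mathcal P$, define
$$(Sp)_i=q^{-1}\mathbb 1\{|w_i|\ge1\}\,p(\omega_i),\qquad\xi_u(p)=\frac1m\sum_i(Sp)_i\,\delta_{\omega_i(u_i)}.$$
Then $\mathcal J\xi_u(p)=J(u)Sp$ and $\|Sp\|_{\max}\le C\|p\|_\infty$. Since $p=K_{2k}p$, we have $|p(\omega_i)|^2\le C\int\Phi_k(\omega_i,\cdot)|p|^2\,d\mu$. Together with (7), this gives $\|Sp\|\le C\|p\|_2$.

Let $B_up=K_k(\xi_u(p)-p)$, which is an operator on $\mathcal P$. The operator $B_0$ has kernel $B$. By (7) and Schur's test, its norm is at most $C\theta$ in both $L^2$ and $L^\infty$. Neurons with $|w_i|\ge1$ have $k_i=k$, so (10) gives
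$$|(B_u-B_{u'})p|\le\frac{C\rho}m\sum_i|(Sp)_i|\,|u_i-u_i'|\,\Phi_k(\cdot,\omega_i).$$
By (7) and (8), this has two consequences. First, taking $u'=0$, the norm of $B_u$ on $\mathcal P$ is at most $C(\theta+\rho)\le1/2$ in both $L^2$ and $L^\infty$. Second,
$$\|(B_u-B_{u'})p\|_2\le C\rho\|p\|_\infty\|u-u'\|.$$

Set $A_u=S(I+B_u)^{-1}$. Part 1 is immediate. Write $p=(I+B_u)^{-1}\phi$ and $p'=(I+B_{u'})^{-1}\phi'$. Part 2 follows from
$$(I+B_u)(p-p')=\phi-\phi'-(B_u-B_{u'})p'.$$
Finally, the equation $p+B_up=\phi$ says that $\xi_u(p)-\phi=(I-K_k)(\xi_u(p)-p)$. By (8), $\|D_j(\xi_u(p)-p)\|_2^2\le CM_j\|p\|_\infty^2$. Part 3 now follows from (6) and (9). ∎

### D. Cancelling the Linearization Error

Fix $y\in\mathcal U$, and let
$$\mathcal R(u)=J(u)(u-y)-\big(F(u)-F(y)\big)=\int_0^1\big[J(u)-J(y+s(u-y))\big](u-y)\,ds .$$
If $N_0$ neurons are not regular, they contribute at most $2RN_0/m$ to $|\mathcal R(u)|$. A regular neuron contributes $\mathcal J\xi_i(u)/m$, where
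$$\xi_i(u)=(u_i-y_i)\int_0^1\big(\delta_{\omega_i(u_i)}-\delta_{\omega_i(y_i+s(u_i-y_i))}\big)\,ds .$$
The sums over $i$ below run over regular neurons.

**Low frequencies.** Put $\phi(u)=\frac1m\sum_iK_{k_i}\xi_i(u)\in\mathcal P$. By (10),
$$|K_{k_i}\xi_i(u)|\le C\rho\,\Phi_{k_i}(\cdot,\omega_i),\qquad|K_{k_i}(\xi_i(u)-\xi_i(u'))|\le C\rho\,|u_i-u_i'|\,\Phi_{k_i}(\cdot,\omega_i).$$
The numbers $k_i$ take at most $CL$ distinct values. Applying (7) and (8) to the neurons with each value gives
$$\|\phi(u)\|_\infty\le CL\rho,\qquad\|\phi(u)-\phi(u')\|_2\le CL\rho\|u-u'\|. \tag{11}$$

**High frequencies.** Use the gradient bound in (H2) when $j\ell_i\le1$, and the size bound otherwise. This gives
$$|D_j\xi_i(u)|\le C\min\{1,j\ell_i\}\int_0^1\big[\Phi_j(\cdot,\omega_i(u_i))+\Phi_j(\cdot,\omega_i(y_i+s(u_i-y_i)))\big]\,ds .$$
Now apply (6), and then (8) for each $s$:
$$\begin{aligned}\Big\|\mathcal J\,\frac1m\sum_i(I-K_{k_i})\xi_i(u)\Big\|_\pi^2&\le\frac Cm\sum_i\sum_{j>k_i}\Big(j^{-d}+\frac L{jm}\Big)\min\{1,j\ell_i\}^2\\&\le\frac Cm\sum_i\Big(\ell_i^2k_i^{2-d}+\frac{L\ell_i}m\Big).\end{aligned}\tag{12}$$
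The last step uses $d\ge3$.

**The map $\zeta$.** Since $\mathcal R(0)=F(y)-J(0)y$, we have
$$J(u)(u-y)-(F(u)-f)=\begin{cases}\mathcal R(u),&f=F(y),\\ \mathcal R(u)-\mathcal R(0),&f=J(0)y.\end{cases}$$
Set $\zeta(u)=A_u\phi(u)$ in the first case and $\zeta(u)=A_u(\phi(u)-\phi(0))$ in the second. Both maps depend continuously on $y$. In the first case $\phi(y)=0$, so $\zeta(y)=0$.

Parts 1 and 2 of Lemma 3, together with (11), give (2) with $\eta=CL\rho\le C\theta/L$. Part 3, (11) and (12) give (3) with
$$\beta^2=C\Big[\frac{N_0^2}{m^2}+\frac1m\sum_i\Big(\ell_i^2k_i^{2-d}+\frac{L\ell_i}m\Big)+L^2\rho^2k^{-d}\Big].$$
This quantity depends only on the initialization.

A standard Gaussian vector $w\in\mathbb R^d$ satisfies
$$\mathbb P(|w|<1/k)\le Ck^{-d},\qquad\mathbb E|w|^{-1}\le C,\qquad\mathbb E\big[|w|^{-d};\,|w|\ge1/k\big]\le CL.$$
It follows that
$$\mathbb E\beta^2\le C\Big(k^{-2d}+\frac{L^2k^{2-d}}m+\frac L{m^{3/2}}\Big)\le C_\theta\tilde m^{-3/2},$$
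where we used $k^{1-d}\le C_\theta/\tilde m$ and $k\le\tilde m^{1/2}$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

### A. Proof of Theorem 2

Let $v$ represent $V$, and put $R_0=(R+\nu)/2$. We correct the point of attraction $y_i^0=v(w_i)$ used in [1]. Define
$$\bar v(\omega)=\mathbb E[v(w)\mid\hat w=\omega],\qquad\xi^0=\frac1m\sum_{i=1}^mv(w_i)\delta_{\omega_i},\qquad\phi=K_k(\bar v-\xi^0).$$
Then $V=\mathcal J\bar v$ and $J(0)y^0=\mathcal J\xi^0$.

At each point, $\phi$ is an average of $m/2$ independent centered terms, whose size and second moment are at most $Ck^{d-1}$. Bernstein's inequality and a net, as in Claim 2, give $\|\phi\|_\infty\le C\theta$ with probability at least $1-m^{-2}$.

On the intersection of this event with $E_1$, let $y=y^0+A_0\phi$. For small $\theta$, Lemma 3 gives $\|y\|_{\max}\le\nu+C\theta\le R_0$. Moreover,
$$V-J(0)y=\mathcal J(I-K_k)(\bar v-\xi^0)+\big(\mathcal J\phi-J(0)A_0\phi\big).$$
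The first term has norm at most $Ck^{-d/2}$ by (6), (8) and (9). The second has the same bound by Lemma 3. Outside these events, take $y=0$. We conclude that
$$\mathbb E\inf_{f\in\mathcal C(R_0)}\|f-V\|_\pi^2\le Ck^{-d}+Cm^{-2}\le C_\theta\tilde m^{-d/(d-1)}.$$
Since $d/(d-1)\le3/2$, Theorem 1 completes the proof. ∎

### B. Proof of Corollary 1

Fix the initialization and put $\delta_n^2=m\log(n)/n$. For $u\in\mathcal U$ and $\|z\|_{\max}\le2R+1$, consider the uniformly bounded functions
$$G(x,x')=\big(r(x)+\gamma F(u)(x')-F(u)(x)\big)\,[J(u)z](x).$$
Round the following to precision $1/n$: each $u_i$ in the first factor, each $z_i$, and the direction of each nonzero $W_i$ in the indicators. Indicators with $W_i=0$ are left unchanged. This produces at most $e^{Cm\log n}$ rounded functions $G'$. If $\omega_i'$ are the rounded directions, then
$$|G-G'|\le G'':=\frac Cn+\frac Cm\sum_i\mathbb 1\{|\hat x^\top\omega_i'|\le1/n\}.$$
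Assumption 1 gives $\mathbb EG''\le C/n$, and hence $\mathbb E(G')^2\le C\|J(u)z\|_\pi^2+C/n$.

Apply Bernstein's inequality and a union bound to all $G'$ and $G''$. With probability at least $1-1/n$, the empirical mean of every $G$ exceeds its expectation by at most
$$C\big(\delta_n\|J(u)z\|_\pi+\delta_n^2\big).$$

Condition on such a data set. In (4) we have $\|z^t\|_{\max}\le 2R+1$ and $\|J(u^t)z^t\|_\pi\le\|Q_t-V\|_\pi+\|f-V\|_\pi+\beta$. The final bound in (4) therefore remains valid under replay, with $\beta^2+\delta_n^2$ in place of $\beta^2$. The sampling distribution is used nowhere else in Section V, and the exceptional data sets contribute at most $C/n$. ∎

## Appendix C. Proof of Theorem 3

Put $v_0=\min\{\nu,1\}/4$. Let $p$ be any scalar function on $\mathbb S$ with $\|p\|_\infty\le(1-\gamma)v_0$. The choice $v(w)=(2v_0+p(\hat w))\mathbf e_d$ shows that
$$V(x)=b\big(v_0+Hp(\hat x)\big) \tag{13}$$
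belongs to $\mathcal F(\nu)$. Since $|Hp|\le(1-\gamma)v_0/2$, both $V$ and $r=V-\gamma PV$ take values in $[0,1]$. Thus (13) is the value function of an admissible reward.

### A. Proof of Part (a)

The density of $\hat x$ is bounded below on a cap $\Omega$ in the open upper hemisphere. For large $j$, let $\Lambda=(I-j^{-2}\Delta_{\mathbb S})^d$, where $\Delta_{\mathbb S}$ is the spherical Laplacian.

Place $N\asymp j^{d-1}$ rescaled smooth bumps in disjoint caps of radius $c/j$ inside $\Omega$, and extend them to odd functions $\psi_1,\dots,\psi_N$. They satisfy $\|\psi_a\|_2^2\ge cj^{1-d}$ and $\|\Lambda\psi_a\|_2^2\le Cj^{1-d}$. The functions $\Lambda\psi_a$ also have disjoint supports.

By (H1), $H$ is invertible on smooth odd functions, and $H^{-1}\psi(\omega)=\int(\Lambda\psi)Z_\omega\,d\mu$ for a function $Z_\omega$. The harmonics of degree $l$ form a space of dimension $O(l^{d-2})$, so
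$$\|Z_\omega\|_2^2\le C\sum_{l\ge1}l^{d-2}\,l^d\,(1+l^2/j^2)^{-2d}\le Cj^{2d-1}.$$
Bessel's inequality now gives $\sum_a|H^{-1}\psi_a(\omega)|^2\le Cj^d$.

For $\tau\in\{\pm1\}^N$, put $\psi_\tau=\sum_a\tau_a\psi_a$. The same computation with an extra factor $l^2$ shows that $H^{-1}\psi_\tau$ is $j^C$-Lipschitz. By Hoeffding's inequality and a net, at least half of all $\tau$ satisfy
$$\|H^{-1}\psi_\tau\|_\infty\le Cj^{d/2}\sqrt{\log j}.$$
For these $\tau$, the functions $V_\tau(x)=b(v_0+\delta\psi_\tau(\hat x))$ have the form (13), with $\delta=cj^{-d/2}/\sqrt{\log j}$.

A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. We can therefore select $e^{N/8}/2$ of these sign vectors with pairwise distances at least $N/4$. The corresponding functions $V_\tau$ are $c_1\delta$-separated in $L^2(\pi)$, for some constant $c_1>0$.

Suppose that each of them is within $c_1\delta/3$ of a network of width $m$. After clipping to $[0,1]$, these networks are $c_1\delta/3$-separated. The clipped networks have pseudo-dimension $D\le Cm\log m$ [20]. For any $[0,1]$-valued class of pseudo-dimension $D$, an $s$-separated set in $L^2(\pi)$ has at most $(C/s)^{CD}$ elements [21]. Hence
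$$j^{d-1}\le Cm\log m\,\log j.$$
This fails for $j=C'(m\log^2m)^{1/(d-1)}$ with $C'$ large. For this $j$, some $V_\tau$ is at distance at least $c_1\delta/3\ge c\,m^{-d/(2(d-1))}(\log m)^{-5/2}$ from every network of width $m$. ∎

### B. Proof of Part (b)

Write $x=(s,b)$, and let $\vartheta(s)$ be its polar angle. On an interval where the density is bounded below, $|\vartheta'|$ is bounded above and below.

For odd $l$, take $p=(1-\gamma)v_0\cos(l\vartheta)$ in (13). Then $V=bv_0+A\cos(l\vartheta(s))$ with $|A|\asymp1/l$. The interval contains $\asymp l$ disjoint full periods of the cosine, taken from one maximum to the next, each of length $\asymp1/l$.

Each period contains three subintervals of length $\asymp1/l$ on which the cosine is, in order, at least $1/2$, at most $-1/2$, and at least $1/2$. An affine function is monotone. It therefore differs from $V$ by at least $|A|/2$ throughout one of these three subintervals.

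By Markov's inequality, $\sum_i|w_i|\le Cm$ with probability at least $1/2$. On this event, consider any $u$ with $\|u\|_{\max}\le\sqrt m$. The function $s\mapsto F(u)(s,b)$ is piecewise linear, and its slope has total variation at most
$$\frac1{\sqrt m}\sum_i|W_i|\le C\sqrt m .$$
On at least half of the periods, this variation is at most $C\sqrt m/l$. On each such period, $F(u)$ is uniformly within $C\sqrt m/l^2$ of an affine function.

Choose an odd $l\asymp\sqrt m$ large enough that $C\sqrt m/l^2\le|A|/4$. Then $|F(u)-V|\ge|A|/4\ge c/\sqrt m$ on a set of $\pi$-measure at least $c$. ∎
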